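# A PROOF OF YAKUBOVICH'S THEOREM ON COUNTABLE SYSTEMS OF QUADRATIC INEQUALITIES BY COMPLETING SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of Yakubovich's bound on the number of corrections for convex quadratic inequalities whose matrices are uniformly bounded, whose right-hand sides are bounded away from zero, and which have a common solution with a fixed relative margin. The range of step sizes and the constant are unchanged. The proof consists of one expansion and one polynomial identity, and uses no auxiliary matrix inequality.

**1°.** Let $\mathfrak R$ be a real Euclidean space. At each time $t=0,1,2,\dots$ an algorithm holds a vector $x_t\in\mathfrak R$, is shown an inequality

$$\varphi_t(x)<\alpha_t, \tag{1}$$

and then chooses $x_{t+1}$. The inequality may depend in any way on $x_0,\dots,x_t$. We assume throughout that, for the inequalities actually shown, there are a vector $x_*$ and numbers $\alpha>0$, $0<\rho<1$ such that

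$$\varphi_t(x_*)<\rho^2\alpha_t,\qquad \alpha_t\ge\alpha,\qquad t=0,1,2,\dots \tag{2}$$

The vector $x_*$ is unknown and may depend on the whole run.

A time $t$ is called a **correction** if $\varphi_t(x_t)\ge\alpha_t$. At all other times the algorithms below put $x_{t+1}=x_t$. Let $r$ be the number of corrections.\* If $r$ is finite, then from some time on $x_t$ is constant and satisfies every inequality shown, so that the algorithm is **finitely convergent**.

The basic result on this problem is Theorem 1 of Yakubovich (¹), on which Theorem 2 and the synthesis of adaptive systems in that paper rest. It concerns the functions\*\*

$$\varphi_t(x)=K_t[x-a_t],\qquad 0\le K_t\le H. \tag{3}$$

The proof in (¹) expands $H[x_{t+1}-x_*]$ about the old point $x_t$. The quadratic term then has the unfavourable sign. It is controlled by the matrix inequality $K_tH^{-1}K_t\le K_t$, which is stated there without proof, and the mixed term is estimated by the Cauchy–Schwarz inequality for the seminorm defined by $K_t$. The closest later arguments known to me concern Landweber iterations with a residual threshold (²⁻⁴), and they follow the same plan. To apply them to (3), one factors $H^{-1/2}K_tH^{-1/2}=A_t^*A_t$, and the bound $\|A_t^*\|\le1$ then plays the part of the matrix inequality.

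Below the expansion is made about the new point $x_{t+1}$. The quadratic term now has the favourable sign, so the hypothesis $K_t\le H$ applies to it as it stands. What remains involves only the form $K_t$, and one identity disposes of it. The matrix inequality, the factorization and all square roots disappear, and a completed square takes the place of Cauchy–Schwarz. The earlier proof was already short, and this is the whole extent of the simplification.

The devices used are known. The squared distance to $x_*$ is the Lyapunov function of (¹), and is classical for the perceptron (see (⁵) for a recent account). Expansion about the new point is the quadratic case of the three-point identity of proximal methods (⁶). Nonnegativity of $H-K_t$ on the step is the idea behind surrogate functionals (⁷). Completing squares in a one-step estimate is familiar from the analysis of the Widrow–Hoff rule (⁸). I have not found them combined into a proof of this theorem. No result of these papers is used below.

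---

\* This is the quantity estimated by the proof in (¹). The sequence $x_t$ contains at most $r+1$ distinct vectors.

\*\* For a symmetric matrix $Q$ we write $Q[u]=(Qu,u)$. The relation $Q\le Q'$ means that $Q[u]\le Q'[u]$ for all $u$, and $Q>0$ means that $Q$ is positive definite. The matrices $H$, $K_t$, $L_t$ are symmetric, and $I$ is the identity.

---

**2°.** We state Yakubovich's theorem in full.

**Theorem 1.** *Let conditions (2), (3) hold with $H>0$, and let $0<\beta'\le\beta_t\le\beta''<2(1-\rho)$. For every $x_0$, the algorithm with corrections*

$$x_{t+1}=x_t-\beta_tH^{-1}K_t(x_t-a_t)$$

*is finitely convergent, and*

$$r\le H[x_0-x_*]\,\delta^{-1},\qquad \delta=2\alpha\beta'(1-\rho-\beta''/2).$$

**Proof.** Put $V_t=H[x_t-x_*]$. At a correction $t$, write $K=K_t$, $\beta=\beta_t$, and

$$y=x_t-a_t,\qquad z=x_*-a_t,\qquad d=x_t-x_{t+1}.$$

Then $Hd=\beta Ky$ and $x_{t+1}-x_*=y-z-d$. Since $H\ge K$,

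$$V_t-V_{t+1}=H[d]+2(Hd,\,x_{t+1}-x_*)\ \ge\ K[d]+2\beta(Ky,\,y-z-d). \tag{4}$$

Completing the squares in $d$ and in $z$ gives

$$K[d]+2\beta(Ky,\,y-z-d)=K[d-\beta y]+\frac{\beta}{\rho}K[z-\rho y]+\beta(2-\rho-\beta)K[y]-\frac{\beta}{\rho}K[z]. \tag{5}$$

The first two terms on the right are nonnegative. Also $2-\rho-\beta>0$, $K[y]\ge\alpha_t$ and $K[z]<\rho^2\alpha_t$. Hence

$$V_t-V_{t+1}\ge\beta(2-2\rho-\beta)\alpha_t\ge\delta. \tag{6}$$

Thus the nonnegative quantity $V_t$ falls by at least $\delta$ at each correction and is unchanged at other times. Therefore $r\le V_0/\delta$. ∎

**Remark 1.** The proof uses only bilinearity, symmetry, the inequalities $0\le K_t\le H$ and the equation $Hd=\beta Ky$. It therefore holds verbatim in a real Hilbert space. It also holds for singular $H$, if the correction is taken to be any solution $d$ of that equation.

**Remark 2.** The following example explains the choice of squares in (5). In $\mathbb R^n$ take $H=I$, $x_0=0$, $\alpha_t=\alpha=1$ and $\beta'=\beta_t=\beta''=1-\rho$. Let $\varphi_t(x)=(x^{(t+1)}-1)^2$ for $t<n$, where $x^{(j)}$ is the $j$-th coordinate, and let $\varphi_t=0$ for $t\ge n$. The vector $x_*$ with all coordinates equal to $1-\rho+\eta$, where $0<\eta<\rho$, satisfies (2).

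There are exactly $n$ corrections, and the bound of Theorem 1 is $n(1-\rho+\eta)^2(1-\rho)^{-2}$, which tends to $n$ as $\eta\to0$. In this limit both discarded squares vanish. So for this step size the constant cannot be improved.

Inequalities containing an unknown positive factor reduce to Theorem 1 by division.

**Theorem 2.** *Let (2) hold for $\varphi_t(x)=\lambda_tL_t[x-a_t]$, where $0<\lambda_t\le\lambda''$, $0\le L_t\le\varkappa_0I$ and $\varkappa_0>0$. For every $x_0$, the algorithm with corrections*

$$x_{t+1}=x_t-(1-\rho)\varkappa_0^{-1}L_t(x_t-a_t)$$

*is finitely convergent, and $r\le\varkappa_0\lambda''|x_0-x_*|^2\alpha^{-1}(1-\rho)^{-2}$.*

**Proof.** Divide the $t$-th inequality by $\lambda_t$. The corrections occur at the same times, and (2) holds with $\alpha/\lambda''$ in place of $\alpha$. Apply Theorem 1 with $K_t=L_t$, $H=\varkappa_0I$ and $\beta'=\beta''=1-\rho$. ∎

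If $\lambda_t\ge\lambda'>0$ and $\lambda_tL_t\le\varkappa I$, one may take $\varkappa_0=\varkappa/\lambda'$. This gives the step and the estimate of Theorem 2 of (¹). The English text of that theorem has $L_t\le\varkappa I$, but its proof takes $H=\varkappa I$ and so requires $\lambda_tL_t\le\varkappa I$.

Theorems 3–5 of (¹) treat indefinite and nonquadratic functions. They control the length of the step by separate hypotheses, so the matrix inequality removed here does not occur in them. I claim no simplification of those theorems.

**3°.** In the adaptive system of Theorem 6 of (¹), the observed error is a vector of the form

$$g_t(x)=\lambda_tA_tx+b_t,$$

where $x$ is the adjustable parameter. The rectangular matrix $A_t$ and the value $g_t(x_t)$ are available to the algorithm, while the gain $\lambda_t$ and the vector $b_t$ are not. Identity (5), applied in the space of errors, bounds the number of failures directly. The vector $b_t$ need not lie in the range of $A_t$.

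**Theorem 3.** *Let (2) hold for $\varphi_t(x)=|g_t(x)|^2$. Suppose that $0<\lambda_t\le\lambda''$ and that $|A_tu|^2\le\chi|u|^2$ for all $u$, where $\chi>0$. For every $x_0$, the algorithm with corrections*

$$x_{t+1}=x_t-\xi A_t^*g_t(x_t),\qquad \xi=(1-\rho)(\chi\lambda'')^{-1},$$

*is finitely convergent, and $r\le\chi(\lambda'')^2|x_0-x_*|^2\alpha^{-1}(1-\rho)^{-2}$.*

**Proof.** Let $V_t=|x_t-x_*|^2$. At a correction put

$$y=g_t(x_t),\qquad z=g_t(x_*),\qquad d=g_t(x_t)-g_t(x_{t+1}),\qquad \beta=\xi\chi\lambda_t.$$

Then $\beta=(1-\rho)\lambda_t/\lambda''\le1-\rho$. Moreover,

$$|d|^2\le\chi\lambda_t^2|x_t-x_{t+1}|^2,\qquad \lambda_tA_t(x_{t+1}-x_*)=y-z-d.$$

Expanding as in (4), and then using (5) with $K=I$, we obtain

$$\chi\lambda_t^2(V_t-V_{t+1})\ge|d|^2+2\beta(y,\,y-z-d)\ge\beta(2-2\rho-\beta)\alpha\ge(1-\rho)^2\alpha\lambda_t/\lambda''.$$

Each correction therefore lowers $V_t$ by at least $(1-\rho)^2\alpha\chi^{-1}(\lambda'')^{-2}$, and the estimate follows. ∎

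In (¹), condition (2) for the adaptive system is obtained by approximating an ideal control with a finite linear combination of known functions. Here that condition is a hypothesis.
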